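# SPARSE CONJUGATE DIRECTIONS FOR SYSTEMS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Two bases $U$ and $V$ form an $A$-conjugate pair if $V^HAU$ is lower triangular. Such a pair solves a system $Ax=b$ of order $n$ in $n$ steps. It is shown that every matrix with nonzero principal minors has a conjugate pair that is as sparse, up to an absolute constant, as the symbolic Cholesky factor of its graph in any given ordering. For planar graphs this means $O(n\log n)$ nonzeros. The classical requirement that $V^HAU$ be diagonal forces at least $n^{3/2}/8$ nonzeros for almost every real symmetric five-point matrix on a square mesh of even side.

If $A$ may be bordered by an identity matrix, any reduction to nonsingular triangular form by row and column operations yields a conjugate pair with $O(n+\text{cost})$ nonzeros. For the Poisson matrix of a cube of fixed dimension $d$, with mesh width a power of $1/2$, this leads to an unbordered pair with $O(n\log^{2d-1}n)$ nonzeros. For $d\ge3$ that is asymptotically fewer than any Cholesky factor has.

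## 1. Introduction

The aim of this paper is to show that the system

$$Ax=b, \tag{1.1}$$

with $A$ sparse and nonsingular of order $n$, can often be solved along conjugate directions far sparser than those that conjugation of the unit vectors produces.

Conjugate directions were introduced by Fox, Huskey, and Wilkinson [7] and by Hestenes and Stiefel [10]. In their work $A$ is Hermitian and $U^HAU$ is diagonal. Stewart [16] replaced this with a weaker condition on two nonsingular matrices $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$. He calls $(U,V)$ an *$A$-conjugate pair* if $V^HAU$ is lower triangular, and he shows that from any $x_0$ the sweep

$$x_k=x_{k-1}+\frac{v_k^H(b-Ax_{k-1})}{v_k^HAu_k}\,u_k\qquad(k=1,2,\dots,n) \tag{1.2}$$

ends at the solution of (1.1). A closely related class of methods was later developed by Abaffy, Broyden, and Spedicato [1]. We call a pair *diagonal* if $V^HAU$ is diagonal. The *size* of a pair is the total number of nonzeros in $U$ and $V$.

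The usual objection to such methods for sparse problems is their size. Conjugating the unit vectors gives the *inverses* of the triangular factors of $A$, and these are much fuller than the factors. Benzi, Meyer, and Tůma [3] therefore drop small entries and use the result as a preconditioner. Owhadi's localized bases [14] are likewise only approximately conjugate.

To our knowledge, the sparsest exactly conjugate directions known for meshes come from nested dissection. Their size is of order $n^{3/2}$ in two dimensions and $n^{5/3}$ in three (Tufo and Fischer [17]; see also Bridson and Tang [4]). The triangular factors themselves have only $O(n\log n)$ and $O(n^{4/3})$ nonzeros [8, 13].

We shall see that Stewart's triangular condition removes this handicap. The paper has four further parts.

- In §2 a reduction of $A$ by any number of row and column operations is collapsed into one conjugate pair for the bordered matrix $A\oplus I$. The costs of the operations add instead of multiplying.
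- In §3 the border is found inside $A$ itself. The main result, Theorem 3.3, applies to matrices with nonzero principal minors and any sparsity pattern. It gives a conjugate direction method whose storage and arithmetic are within a constant factor of those of Gaussian elimination on the symmetrized pattern.
- In §4 the two devices are combined to give pairs of nearly linear size for the Poisson matrix of a cube, when the mesh width is a power of $1/2$.
- In §5 it is shown that diagonal pairs cannot improve on the order $n^{3/2}$ for generic symmetric five-point matrices. Thus the gain in §3 is due to the triangular condition.

Some matters are left unsettled. We prove no lower bound for general conjugate pairs. The constant in Theorem 3.3 is large, although for five-point matrices there is a simple construction with a small one. We bound the growth of the iterates for positive definite matrices, but we give no rounding error analysis. Finally, the methods are built from elimination and the fast Fourier transform, and they are not offered as faster than those.

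Matrices are complex unless stated otherwise. The number of nonzeros in $M$ is $\nu(M)$. For an ordered index set $J$, the rows of $M$ indexed by $J$ form $M_J$, and the columns form $M^J$. The graph of $A$ joins $i\ne j$ when either the $(i,j)$ or the $(j,i)$ entry is nonzero.

## 2. Bordering

Let $C=LR$, where $L$ is lower and $R$ is upper triangular. Then

$$\begin{pmatrix}I&-L\\0&I\end{pmatrix}
\begin{pmatrix}C&0\\0&I\end{pmatrix}
\begin{pmatrix}0&I\\-I&R\end{pmatrix}
=\begin{pmatrix}L&0\\-I&R\end{pmatrix}. \tag{2.1}$$

The right side becomes lower triangular when the indices of its second block are reversed. Hence a nonsingular $C\oplus I$ has a conjugate pair that contains $L$ and $R$ but not their inverses.

Identities that trade a product for a larger matrix are old. They underlie Higman's linearization [11], and Alon and Yuster [2] use bordering to sparsify matrices. What we need is a version that can be repeated any number of times without the transformations filling in.

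**Definition 2.1.** A square matrix $B'$ arises from $B$ by a *column step* if

$$B=MT,\qquad B'=MX,$$

where $T$ is nonsingular and upper or lower triangular. Let $J$ index the rows in which $T$ or $X$ differs from $I$. The *width* of the step is $|J|$, and its *weight* is

$$\nu(T_J)+\nu(X_J)+\nu(M^J).$$

A *row step* from $B$ to $B'$ is a column step from $B^H$ to $B'^H$.

With $T=I$, a column step is multiplication by an arbitrary matrix $X$. For an elementary operation or a plane rotation, the weight is at most a constant plus the number of nonzeros in the columns involved. With $X=I$, the step divides out a triangular factor.

**Theorem 2.2.** *Let $A=A_0,A_1,\dots,A_k$ be matrices of order $n$, each arising from its predecessor by a row or column step, and let $A_k$ be lower triangular. Let the widths sum to $q$ and the weights to $w$. Then there are matrices $U,V$ of order $n+q$ such that*

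$$\nu(U)+\nu(V)\le 2n+q+w$$

*and $V^H(A\oplus I_q)U$ is lower triangular, with exactly as many zero diagonal entries as $A_k$. In particular, if $A_k$ is nonsingular, then $(U,V)$ is a conjugate pair for $A\oplus I_q$.*

*Proof.* We work backward from $A_k$, for which we take $U=V=I$. Throughout, each of the first $n$ rows of $U$ and of $V$ will be a row of an identity matrix.

Consider a column step from $B$ to $B'$ of width $t$. Suppose that for $B'$ we have matrices of order $N$,

$$U'=\begin{pmatrix}E\\U_1\end{pmatrix},\qquad V'=\begin{pmatrix}F\\V_1\end{pmatrix},$$

where $E$ and $F$ have $n$ rows, and that

$$H=F^HB'E+V_1^HU_1$$

is lower triangular.

List $J$ in increasing order if $T$ is lower triangular and in decreasing order otherwise. Form $\tilde E$ from the $n\times(N+t)$ matrix $(E,0)$ by replacing the rows indexed by $J$ with the rows of $(0,I_t)$. Put

$$Z=T_J\tilde E-X_J(E,0).$$

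The last $t$ columns of $Z$ are a principal submatrix of $T$, which by our ordering is lower triangular and nonsingular. The matrix $T\tilde E-X(E,0)$ vanishes outside the rows indexed by $J$. Multiplying it by $M$ gives

$$B\tilde E=B'(E,0)+M^JZ. \tag{2.2}$$

Now set

$$U=\begin{pmatrix}\tilde E\\(U_1,\,0)\\Z\end{pmatrix},\qquad
V=\begin{pmatrix}(F,\,0)\\(V_1,\,0)\\(-(M^J)^HF,\ I_t)\end{pmatrix}.$$

By (2.2),

$$V^H(B\oplus I)U
=\begin{pmatrix}F^HB\tilde E+V_1^H(U_1,0)-F^HM^JZ\\Z\end{pmatrix}
=\begin{pmatrix}(H,\,0)\\Z\end{pmatrix}.$$

This matrix is lower triangular and has no new zeros on its diagonal.

Postmultiplication by $E$, $\tilde E$, or $F$ cannot increase the number of nonzeros, since these matrices have one nonzero in each row. Hence the total number of nonzeros has grown by at most $t$ plus the weight of the step.

For a row step, let $\Pi$ be the permutation that reverses the order of the columns. If $(U,V)$ serves for a matrix, then $(V\Pi,U\Pi)$ serves for its conjugate transpose. This reduces row steps to column steps. ∎

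There is a converse when $A$ has boundedly many nonzeros in each column. A conjugate pair for $A\oplus I$ reduces that matrix to triangular form in two steps, and their weight is at most a constant times the size of the pair. For such matrices, once bordering is allowed, no reduction of any length is essentially cheaper than a conjugate pair.

## 3. Condensation

We now look for the border inside $A$. Divide the indices into two ordered sets $\mathcal W$ and $\mathcal S$, and partition $A$ accordingly with $\mathcal W$ first. Suppose that $A_{11}=L_0R_0$ is a nonsingular triangular factorization, and put

$$P=\begin{pmatrix}R_0^{-1}&-A_{11}^{-1}A_{12}\\0&I\end{pmatrix},\qquad
Q^H=\begin{pmatrix}L_0^{-1}&0\\-A_{21}A_{11}^{-1}&I\end{pmatrix}.$$

Then

$$Q^HAP=I\oplus C,\qquad C=A_{22}-A_{21}A_{11}^{-1}A_{12}. \tag{3.1}$$

This is ordinary static condensation. If $|\mathcal W|\ge|\mathcal S|$, the identity block is large enough to serve as the border in (2.1). We write $p_j$ and $q_j$ for the columns of $P$ and $Q$.

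**Algorithm 3.1.** Let $C=LR$ be a nonsingular triangular factorization, with $L=(\lambda_{ij})$ and $R=(\rho_{ij})$. Let $h:\mathcal S\to\mathcal W$ be one-to-one. List the columns of $U$ and $V$ in the following order.

1) For $w\in\mathcal W\setminus h(\mathcal S)$:
 $u=p_w$ and $v=q_w$.

2) For $s\in\mathcal S$, in order:
 $u=-p_{h(s)}$ and $v=q_s-\sum_j\bar\lambda_{sj}q_{h(j)}$.

3) For $s\in\mathcal S$, in reverse order:
 $u=p_s+\sum_j\rho_{js}p_{h(j)}$ and $v=q_{h(s)}$.

By (3.1) and (2.1), the result is an $A$-conjugate pair.

For example, let $A$ be a five-point matrix with nonzero principal minors, and let $\mathcal W$ be the larger color class of the checkerboard. Then each $p_w$ has one nonzero and each $p_s$ has at most five. The same holds for $Q$, so that

$$\nu(U)+\nu(V)\le\nu(L)+\nu(R)+6n.$$

A general graph has no such large independent set. Condensation may then be expensive, and the sums in Algorithm 3.1 may fill in. The work of this section is to choose $\mathcal W$ and $h$ so that neither happens.

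Perform symbolic elimination on the graph of $A$ in the order $1,2,\dots,n$. Let $\mathcal B_j$ consist of $j$ and its higher numbered neighbors in the filled graph, and put

$$f_1=\sum_j|\mathcal B_j|,\qquad f_2=\sum_j|\mathcal B_j|^2 .$$

Thus $f_1$ is the number of nonzeros in the symbolic Cholesky factor, and $f_2$ is proportional to the cost of computing it. Note that $n\le f_1$ and $f_1^2/n\le f_2$.

In the elimination forest, the parent of $j$ is the least member of $\mathcal B_j\setminus\{j\}$. It is well known [12] that $\mathcal B_j$ consists of $j$ and ancestors of $j$, and that

$$i\in\mathcal B_j\ \Longrightarrow\ i\in\mathcal B_l\ \text{ for every } l \text{ on the tree path from } j \text{ to } i. \tag{3.2}$$

**Lemma 3.2.** *The vertices can be divided into an ordered set $\mathcal S$ and a set $\mathcal W$, the latter subdivided into "cells", and each vertex $j$ can be given a set $\Phi_j$ containing $j$, so that the following hold with absolute constants.*

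*(a) $\sum_j|\Phi_j|=O(f_1)$ and $\sum_j|\Phi_j|^2=O(f_2)$. Each cell has $O(f_1/n)$ members.*

*(b) No edge joins two different cells. The members $w$ of a cell share one set $\Phi_w$, which contains the cell and all its neighbors.*

*(c) Suppose that $j$ precedes $s$ in $\mathcal S$, and that they are joined by a path whose interior vertices lie in $\mathcal W$ or precede $j$. Then $s\in\Phi_j$.*

*(d) Each $s\in\mathcal S$ can be assigned to a cell so that no cell receives more vertices than it has members. The sets $\Phi_s$ of the vertices assigned to any one cell fall into at most 32 chains under inclusion.*

*Proof.* Let $k=\lceil18f_1/n\rceil$, so that $k\le19f_1/n$.

*Marking.* For $j=1,2,\dots,n$, let $\mathcal D_j$ be the union of $\{j\}$ and the sets $\mathcal D_c$ of the unmarked children $c$ of $j$. Mark $j$ if $|\mathcal D_j|\ge30k$. The sets $\mathcal D_j$ of the marked vertices are disjoint, so the number $\mu$ of marked vertices is at most $n/(30k)$.

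For unmarked $j$, the set $\mathcal D_j$ consists of the vertices from which an entirely unmarked tree path leads up to $j$. Put

$$\Psi_j=\mathcal D_j\cup\mathcal B_j\quad(j\text{ unmarked}),\qquad \Psi_j=\mathcal B_j\quad(j\text{ marked}).$$

Then $|\Psi_j|\le30k+|\mathcal B_j|$, and by (3.2),

$$j\text{ unmarked},\ i\in\mathcal D_j\ \Longrightarrow\ \Psi_i\subset\Psi_j. \tag{3.3}$$

Let $\mathcal Z$ be the union of the sets $\mathcal B_j$ with $j$ marked. If $i\in\mathcal B_j$ is not among the $k$ largest members of $\mathcal B_j$, then $|\mathcal B_i|>k$ by (3.2). There are at most $f_1/k$ such vertices in all. Hence $|\mathcal Z|\le k\mu+f_1/k$, and

$$3|\mathcal Z|+2k\mu\le5k\mu+3f_1/k\le n/3. \tag{3.4}$$

*Blocks.* Consider families of disjoint sets $\mathcal D_t$ with $t$ unmarked. Call these sets *blocks*, and call an unmarked vertex *outer* if it lies in no block. We require that each outer vertex $j$ *own* two vertices of $\mathcal D_j$ that lie in blocks, with no vertex owned twice. The maximal sets $\mathcal D_t$ with $t$ unmarked form such a family, since they leave no outer vertices. Choose a family whose union is as small as possible.

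Suppose that $j$ is outer and $\mathcal D_j$ meets a block $\mathcal D_t$. Since $j\notin\mathcal D_t$, we have $t\in\mathcal D_j$, and so $\mathcal D_t\subset\mathcal D_j$. Ownership may therefore be permuted freely within a block.

It follows that each block has at most two unowned vertices. For if $\mathcal D_t$ had three, we could arrange that $t$ is one of them. We could then replace $\mathcal D_t$ by the sets $\mathcal D_c$ of the unmarked children of $t$, and let $t$ own the other two. The union would become smaller.

Define $\tau(j)=t$ if $j$ lies in the block $\mathcal D_t$, and $\tau(j)=j$ if $j$ lies in no block. The only value of $\tau$ lying in the block $\mathcal D_t$ is $t$. Put $\Phi_j=\Psi_{\tau(j)}$. The cells are the nonempty sets $\mathcal D_t\setminus\mathcal Z$, where $\mathcal D_t$ is a block. The remaining vertices form $\mathcal S$, ordered by increasing $\tau$ with ties broken arbitrarily.

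*Property (a).* If a vertex $i$ in a block is owned by $j$, then $\Phi_i\subset\Psi_j$ by (3.3). Charge $i$ to $j$, and charge the unowned vertices of $\mathcal D_t$ to $t$. Charge each vertex outside the blocks to itself. No vertex is charged more than three times, so

$$\sum_j|\Phi_j|^a\le3\sum_j(30k+|\mathcal B_j|)^a=O(f_a)\qquad(a=1,2).$$

Each cell has fewer than $30k$ members.

*Property (b).* We first show that

$$\mathcal B_t\setminus\{t\}\subset\mathcal S\quad\text{whenever } t \text{ is a value of }\tau. \tag{3.5}$$

Suppose that $w\in\mathcal B_t\setminus\{t\}$ lies in a cell. Since $w\notin\mathcal Z$, (3.2) shows that the tree path from $t$ to $w$ is unmarked. Hence $t$ lies in the block $\mathcal D_{t'}$ containing $w$, and $t<w\le t'$. This is impossible for a value of $\tau$.

Now let $w$ lie in the cell $\mathcal D_t\setminus\mathcal Z$. Its higher neighbors lie in $\mathcal B_w\subset\Psi_t$. If $i$ is a lower neighbor, then $w\in\mathcal B_i$. The tree path from $i$ to $w$ is then unmarked, so $i\in\mathcal D_t$. Thus all neighbors of $w$ lie in $\Psi_t$, and by (3.5) this set meets no other cell.

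*Property (c).* Let $t=\tau(j)$. The path starts in the subtree rooted at $t$. By (3.2), any edge leaving that subtree ends in $\mathcal B_t\setminus\{t\}$. The vertices of this set lie in $\mathcal S$ by (3.5), and they follow $j$ because their values of $\tau$ exceed $t$. They cannot be interior to the path. So if the path leaves the subtree, then $s\in\mathcal B_t\subset\Phi_j$.

Otherwise $s$ lies in the subtree, while $\tau(s)\ge t$. Then $t$ is on the tree path from $s$ to $\tau(s)$. Since $t$ is a value of $\tau$, this forces $\tau(s)=t$. Hence $s\in\Phi_s=\Phi_j$.

*Property (d).* For each outer vertex, choose one of the two vertices it owns as its *seat*. If the seat lies in a cell, assign the outer vertex to that cell. The outer vertices with seats in a given block lie on one unmarked tree path. By (3.3) their sets $\Phi_j$ form a chain.

The blocks contain at least twice as many vertices as there are outer vertices. Hence at least $(n-\mu)/3$ vertices of the blocks are not seats. At most $|\mathcal Z|-\mu$ of these lie in $\mathcal Z$. So at least $n/3-|\mathcal Z|$ vertices of $\mathcal W$ are still free.

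The unassigned members of $\mathcal S$ are the marked vertices, the vertices of $\mathcal Z$ in blocks, and the outer vertices with seats in $\mathcal Z$. There are at most $2|\mathcal Z|$ of them. Divide them into groups as follows. Each marked vertex is a group by itself. For each block $\mathcal D_t$ meeting $\mathcal Z$, one group consists of $\mathcal D_t\cap\mathcal Z$ and the outer vertices seated in $\mathcal D_t\cap\mathcal Z$. By (3.3), the sets $\Phi_j$ in each group form a chain.

A vertex of $\mathcal Z$ that lies in a block has a marked descendant. The last marked vertex on the path up from that descendant has its parent in the block. Therefore at most $\mu$ blocks meet $\mathcal Z$, and there are at most $2\mu$ groups.

List the free vertices of $\mathcal W$ cell by cell. Cut off consecutive segments of the list, one for each group, of length $k$ plus the size of the group. By (3.4) the list is long enough. Give the members of each group distinct vertices of its segment, and assign them to the cells containing those vertices. A cell has fewer than $30k$ members, so it meets at most 31 segments. With the chain already assigned, this makes at most 32 chains. ∎

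**Theorem 3.3.** *Let all principal minors of $A$ be nonzero. Then $A$ has a conjugate pair of size $O(f_1)$. Once the index sets of Lemma 3.2 are known, the pair can be computed in $O(f_2)$ arithmetic operations, after which each sweep (1.2) takes $O(f_1)$ operations. The constants are absolute.*

*Proof.* Use the partition of Lemma 3.2, with the vertices of each cell in any order. By (b), $A_{11}$ is block diagonal with one block for each cell. The hypothesis on the minors ensures that $A_{11}$ and $C$ have nonsingular triangular factorizations. If $w$ is the $l$-th vertex of its cell, then $p_w$ and $q_w$ are supported on the first $l$ vertices of that cell.

Elimination can produce a nonzero in position $(j,s)$ or $(s,j)$ only if $j$ and $s$ are joined by a path through vertices already eliminated [15]. Hence by (c),

$$\rho_{js}=\lambda_{sj}=0\quad\text{unless } s\in\Phi_j. \tag{3.6}$$

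Let $s_1,s_2,\dots$ be the vertices assigned to a given cell, arranged so that $|\Phi_{s_1}|\ge|\Phi_{s_2}|\ge\cdots$. Let $h(s_l)$ be the $l$-th vertex of the cell, and apply Algorithm 3.1.

We count the nonzeros of $U$. The vectors $p_w$ have at most $\sum_{w\in\mathcal W}|\Phi_w|$ nonzeros in all. A vector $p_s$ can be nonzero in a cell only if $s$ is a neighbor of that cell. So the vectors $p_s$ have at most $|\mathcal S|+\sum_{w\in\mathcal W}|\Phi_w|$ nonzeros in all.

It remains to count the nonzeros in the sums $\sum_j\rho_{js}p_{h(j)}$. These are supported on $h(\mathcal S)$. By (3.6), the component at $h(s_l)$ can be nonzero only if

$$s\in\Phi_{s_l}\cup\Phi_{s_{l+1}}\cup\cdots .$$

By (d), this is a union of at most 32 chains, and no member of them is larger than $\Phi_{s_l}$. It therefore has at most $32|\Phi_{s_l}|$ elements. Altogether,

$$\nu(U)\le33\sum_j|\Phi_j|=O(f_1).$$

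The same argument applies to $V$.

Factoring the cells and forming $P$, $Q$, and $C$ takes $O(f_1+\sum_{w\in\mathcal W}|\Phi_w|^2)$ operations. Within the same bound we can form all the vectors $Ap_w$ and $A^Hq_w$, which are supported on $\Phi_w$. By (3.6), factoring $C$ takes $O(\sum_{s\in\mathcal S}|\Phi_s|^2)$ operations. Each of the $O(f_1)$ entries of $L$ and $R$ multiplies a vector with $O(f_1/n)$ nonzeros. The total is $O(f_2)$.

In the sweep, the denominators are $1$, $\lambda_{ss}$, and $\rho_{ss}$. For the first two groups of directions $u=\pm p_w$, and we keep the residual up to date using $Ap_w$. For the third group $v=q_w$, and we compute the numerator as $q_w^Hb-(A^Hq_w)^Hx_{k-1}$. Each stored vector is used once, so the sweep takes $O(f_1)$ operations. ∎

The hypothesis is satisfied by positive definite and by strictly diagonally dominant matrices. It is unaffected by symmetric permutations, so the theorem may be applied with the best elimination order. Nested dissection [8, 13] and elimination along a tree decomposition give the following.

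**Corollary 3.4.** *A matrix with nonzero principal minors has a conjugate pair of size $O(n\log n)$ if its graph is planar, $O(n^{4/3})$ if its graph is the three-dimensional mesh on a cube, and $O(tn)$ if its graph has treewidth $t\ge1$.*

We close this section with two supplements.

*Arbitrary matrices and least squares.* Let $A$ have linearly independent columns, each with at most $c$ nonzeros. Apply Theorem 3.3 to $A^HA$ to obtain $(U,V')$, and put $V=AV'$. Then $V^HAU$ is nonsingular and lower triangular. The pair has size $O(cf_1)$, where $f_1$ now refers to $A^HA$, and the sweep solves the normal equations (cf. [16, §2]). In particular, *every* nonsingular five-point matrix on a square mesh has a pair of size $O(n\log n)$. This follows by dissecting the graph of $A^HA$ with separators two mesh lines wide.

*Growth of the errors.* Let $A$ be Hermitian positive definite with spectral condition number $\kappa(A)$, and use Cholesky factorizations in Algorithm 3.1. Then the errors $e_k=x-x_k$ of the sweep satisfy

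$$\|e_k\|_A\le3\,\kappa(A)^{1/2}\,\|e_0\|_A,\qquad\text{where }\|e\|_A^2=e^HAe .$$

To see this, let $y_1,y_2,y_3$ be the coefficient vectors of $e$ along the three groups of directions. By (3.1),

$$\|e\|_A^2=\|y_1\|^2+\|Ry_3-y_2\|^2+\|Ry_3\|^2 .$$

The ratio of this quantity to $\|y_1\|^2+\|y_2\|^2+\|Ry_3\|^2$ lies between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. By [16, Theorem 2.7], $e_k$ is obtained from $e_0$ by setting its first $k$ coefficients to zero. This multiplies $\|Ry_3\|^2$ by at most $\kappa(C)$. Finally $\kappa(C)\le\kappa(A)$, because $C^{-1}$ is a principal submatrix of $A^{-1}$.

## 4. The Poisson matrix

Condensing larger cells provides a border that is many times larger than $C$. This makes room for a long reduction, and the resulting pair can be much sparser than any Cholesky factor.

Let $A$ be the $(2d+1)$-point difference Laplacian on $\{1,\dots,m-1\}^d$ with Dirichlet boundary conditions, so that $n=(m-1)^d$. In every ordering, its Cholesky factor has at least a constant times $n^{2-2/d}$ nonzeros (cf. [6]). Indeed, the filled graph contains a clique whose removal leaves no component with more than $n/2$ vertices [9]. Such a separator of the mesh has at least a constant times $m^{d-1}$ vertices, and no cancellation occurs in factoring $A$.

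**Theorem 4.1.** *Let $d$ be fixed and let $m$ be a power of two. Then $A$ has a conjugate pair of size $O(n\log^{2d-1}n)$.*

*Proof.* Constants may depend on $d$, and we may assume that $m$ is large. Let $r$ be a power of two with $c\log_2m\le r<2c\log_2m$, where the constant $c$ is fixed below. Then $r$ divides $m$.

Let $\mathcal S$ consist of the mesh points with some coordinate divisible by $r$. The other points form mutually nonadjacent cubes of side $r-1$, and a point of $\mathcal S$ is adjacent to at most two of them. Hence the matrices $P$ and $Q$ of (3.1) have at most $2r^d$ nonzeros in each column.

Perform the same condensation on the Laplacian of the torus $(\mathbb Z/2m\mathbb Z)^d$. The result is a Hermitian matrix $\hat C$ of order $N\le d(2m)^d/r$, with $O(r^{d-1})$ nonzeros in each row and column. Like the periodic Laplacian, it has nullity one. It commutes with the coordinate reflections and with the translations by multiples of $r$.

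First use the reflections. Their joint eigenvectors can be chosen orthonormal and supported on single orbits. They form a unitary matrix $Y$ with at most $2^d$ nonzeros in each row and column. Take as the first columns of $Y$ the normalized odd extensions of the unit vectors of $\mathcal S$. These span the vectors that are odd in every coordinate. On odd functions the periodic Laplacian acts as $A$, and the harmonic extension of odd data into the cubes is odd. Therefore

$$Y^H\hat CY=C\oplus C',$$

where $C'$ has $O(r^{d-1})$ nonzeros in each row and column.

Next use the translations, as in the fast Fourier transform [5]. They form an abelian group of order $2^p$, with $p\le d\log_2m$, which acts freely on the indices of $\hat C$. Choose a chain of subgroups $\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_p$ with $|\Gamma_j|=2^j$. For each orbit and each character of $\Gamma_j$, take a unit vector supported on that orbit and transforming by that character. These vectors form an orthonormal basis. Let $C_j$ be the matrix of $\hat C$ in this basis, with $C_0=\hat C$.

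Each basis vector for $\Gamma_{j+1}$ is a combination of two basis vectors for $\Gamma_j$. An entry of $C_j$ vanishes unless the two characters agree and some entry of $\hat C$ links the two orbits. By invariance, each orbit is linked to $O(r^{d-1})$ others. Thus every $C_j$ has $O(r^{d-1})$ nonzeros in each row and column.

With its indices grouped by character, $C_p$ is block diagonal with blocks of order $r^d-(r-1)^d$. A block diagonal unitary similarity takes it to a diagonal matrix $D$ with exactly one zero on the diagonal.

We now have a reduction of matrices of order $N$:

$$C\oplus I\ \to\ C\oplus C'\ \to\ C_0\ \to\ C_1\ \to\ \cdots\ \to\ C_p\ \to\ D .$$

The first arrow is the column step with $X=I\oplus C'$. Each of the others is a column step followed by a row step. There are $2p+5$ steps, all with $T=I$, and each has width at most $N$ and weight $O(Nr^{d-1})$.

Fix $c$ so large that $(2p+6)N\le n$. Theorem 2.2, followed by further bordering if necessary, gives matrices $U',V'$ of order $n$ with $O(nr^{d-1})$ nonzeros. Writing $K$ for the nonsingular matrix $C\oplus I$ of order $n$, we find that $V'^HKU'$ is lower triangular with exactly one zero diagonal entry.

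Delete the columns of $U'$ and $V'$ belonging to that entry. Append to $U'$ a nonzero vector $u$ such that $Ku$ is orthogonal to the $n-1$ remaining columns of $V'$. Append to $V'$ a coordinate vector $v$ with $v^HKu\ne0$. The result is a $K$-conjugate pair, and at most $n+1$ nonzeros have been added.

Finally, permute the rows to agree with (3.1) and premultiply by $P$ and $Q$ respectively. This gives an $A$-conjugate pair and multiplies the size by at most $2r^d$. The size is therefore $O(nr^{2d-1})$. ∎

## 5. Diagonal pairs

For Hermitian $A$, the choice $V=U$ in a conjugate pair makes $V^HAU$ diagonal. So does the choice $V=AU$, and so does biconjugation. The following dimension count shows that no such pair can achieve the planar bound of Corollary 3.4, however its vectors are chosen.

**Theorem 5.1.** *Let $m$ be even and $n=m^2$. For almost every real symmetric five-point matrix $A$ on the $m\times m$ mesh, and hence for almost every positive definite one, each diagonal $A$-conjugate pair has size at least $n^{3/2}/8$.*

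*Proof.* Rescale the columns of $U$ so that $V^HAU=I$. Then $A^{-1}=UV^H$.

Partition by mesh lines. The matrix $A$ is block tridiagonal, with symmetric tridiagonal blocks $T_j$ on the diagonal and diagonal blocks $-D_j$ beside them. Let $p=m/2$. For $1\le a\le p$, the $(a,a+p)$ block of $A^{-1}$ is

$$G_a(A)=U_aV_{a+p}^H, \tag{5.1}$$

where $U_j$ and $V_j$ are the block rows of $U$ and $V$.

Allow the free entries of $A=A^T$ to be complex, and let $\mathcal G_a$ be the Zariski closure of the range of $G_a$. We claim that

$$\dim\mathcal G_a\ge m^2/4. \tag{5.2}$$

The set $\mathcal G_a$ is closed under scalar multiplication. Replace each $D_j$ by $\varepsilon D_j$. If the $T_j$ are nonsingular, the Neumann series shows that

$$\lim_{\varepsilon\to0}\varepsilon^{-p}G_a=T_a^{-1}D_aT_{a+1}^{-1}\cdots D_{a+p-1}T_{a+p}^{-1}.$$

This limit therefore lies in $\mathcal G_a$.

Every tridiagonal matrix whose subdiagonal and superdiagonal entries are nonzero has the form $D^{-1}T$, with $D$ diagonal and $T$ symmetric. Taking $T_{a+p}=I$ and passing to limits, we see that $\mathcal G_a$ contains the inverse of every product of $p$ unit lower bidiagonal matrices.

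Such products are dense among the unit lower triangular matrices with $p$ subdiagonals. For let $M$ be a generic matrix of this kind, with $p\ge2$. For $i=p+1,\dots,m$ in turn, subtract from row $i$ the multiple of the already modified row $i-1$ that annihilates the entry $(i,i-p)$. This writes $M$ as a unit lower bidiagonal matrix times a unit lower triangular matrix with $p-1$ subdiagonals, and density follows by induction. Hence

$$\dim\mathcal G_a\ge\sum_{j=1}^p(m-j)\ge m^2/4,$$

which is (5.2).

Now fix patterns for $U_a$ and $V_{a+p}$ with fewer than $m^2/4$ nonzeros between them. The products on the right of (5.1) lie in a variety of dimension less than $m^2/4$. By (5.2), some polynomial vanishes on this variety but not on all of $\mathcal G_a$. Its composition with $G_a$ is a nonzero rational function of the entries of $A$, so it is nonzero for almost every real $A$.

There are only finitely many patterns and values of $a$. Thus for almost every $A$, every diagonal pair satisfies

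$$\nu(U_a)+\nu(V_{a+p})\ge m^2/4\qquad(a=1,2,\dots,p).$$

Summing over $a$ gives $\nu(U)+\nu(V)\ge m^3/8$. ∎

The order $n^{3/2}$ is attained by the nested dissection basis [17]. For almost every positive definite five-point matrix on such a mesh, then, the sparsest diagonal pair is larger than the sparsest conjugate pair by at least a constant times $\sqrt n/\log n$.
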